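# Exact Rates for Plug-in Estimators of Stochastic Optimal Transport Maps

Claude

*Autonomous unpublished manuscript*

## Abstract

Nietert and Goldfeld introduced an error functional under which stochastic optimal transport (OT) maps can be estimated without regularity assumptions. They bounded the risk of an entropic estimator and a rounding estimator, and suggested the nearest-neighbor estimator as a candidate for the optimal rate when a Lipschitz optimal kernel exists. We determine how far these three methods can be pushed. For the quadratic cost in dimension $d\ge3$, the optimally tuned entropic and rounding estimators both have worst-case risk $n^{-1/(d+1)}$, up to logarithms. The previous guarantees were $n^{-1/(4d)}$ and $n^{-1/(d+4)}$. Our lower bounds hold simultaneously for all tuning parameters, on instances with a Lipschitz optimal kernel, so both estimators are polynomially suboptimal for $d\ge4$. For the $p$-Wasserstein cost with $p>2$, the two exponents separate. Finally, the nearest-neighbor estimator is inconsistent on a fixed planar instance with a Lipschitz optimal kernel, for every $p\ge1$.

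## 1 Introduction

When optimal transportation from $\mu$ to $\nu$ splits mass, the object to estimate is a Markov kernel $x\mapsto\kappa_x$. Nietert and Goldfeld (2025), henceforth NG, evaluate a kernel by its *transportation error*

$$
\mathcal E_p(\kappa;\mu,\nu)=\big[\mathsf C(\kappa)-\mathsf W_p(\mu,\nu)\big]_++\mathsf W_p(\kappa_\sharp\mu,\nu),\qquad 
\mathsf C(\kappa)^p=\iint\|x-y\|^p\,d\kappa_x(y)\,d\mu(x).
$$

The two terms are the *optimality gap* and the *feasibility gap*. Given $n$ samples from each of $\mu,\nu\in\mathcal P([0,1]^d)$, no estimator has worst-case risk of smaller order than $n^{-1/(d\vee2p)}$. If a Lipschitz optimal kernel exists, a computationally inefficient estimator attains this rate up to logarithms, with probability $0.9$ (NG, Corollary 1).

Practical estimators instead solve one discrete transport problem and extend its solution to new inputs. NG consider three such plug-in methods. Their bounds for the entropic and rounding estimators are slower than $n^{-1/(d\vee2p)}$, and they ask whether a multi-scale approach can do better. They give no bound for the nearest-neighbor (NN) estimator, but propose it as a candidate for the optimal rate on the Lipschitz class (NG, Section 7). This leaves open how much of each gap belongs to the estimator and how much to its analysis.

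### 1.1 Exact Rates and Contributions

Our results are summarized below, with logarithms omitted.

| Estimator | Guarantee of NG | Worst-case risk with optimal tuning |
|---|---|---|
| Entropic, $p\ge2$ | $n^{-1/(2pd\vee4p)}$ | $n^{-2/(p(d+1)\vee4p)}$ |
| Rounding, $p\ge2$ | $n^{-1/(d+2p)}$ | $n^{-1/((d+p-1)\vee2p)}$ |
| NN, $p\ge1$, $d\ge2$ | none | does not tend to zero |

The first row is proved for every $d$. In the second row, the lower bound holds for every $d$, and the upper bound holds when $d\le4$ or $d\ge2p-2$. In particular, all dimensions are covered for $2\le p\le7/2$.

The common obstruction is a bias in the output distribution. A plug-in kernel sends the empirical source exactly onto the empirical target, but each source sample has influenced its own destination. A fresh input has no such influence. Each location at which mass is split can therefore misroute mass of order $1/n$, and these errors can all have the same sign.

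In Section 2, we bound this self-influence for arbitrary point configurations. In Section 3, we construct instances with a hypersurface of splitting locations, which give the lower bounds even if the parameters are chosen with knowledge of the data, $\mu$, and $\nu$. Section 4 gives the matching upper bounds, and Section 5 treats the NN estimator.

**Related work.** For smooth, strongly convex Brenier potentials, the $L^2$ minimax rate of Hütter and Rigollet (2021) is attained in high dimensions, up to logarithms, by the NN estimator (Manole et al., 2024; Balakrishnan and Manole, 2025). Kato and Wang (2026) recently proved that the entropic estimator attains it too, improving on Pooladian and Niles-Weed (2021). Our lower bounds show that neither conclusion extends to Lipschitz kernels. Pooladian et al. (2023) showed that NN has a suboptimal rate for semi-discrete maps, whereas our example rules out consistency. Balakrishnan (2026) proves lower bounds for transport from a known source by reduction to estimation of the target. The bias studied here arises from sampling the source.

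Our upper bounds use an auxiliary kernel that adds the query point to the sample. This device comes from conformal prediction. It is used for OT by Ndiaye (2025), and for entropic coupling densities by Leung et al. (2026). The second-moment calculation follows the approach of algorithmic stability (Bousquet and Elisseeff, 2002; Feldman and Vondrák, 2018). Controlling entropic potentials through their semiconcavity is standard (see Groppe and Hundrieser, 2024). Our packing argument combines Minty's parametrization of monotone sets (see Alberti and Ambrosio, 1999) with the shrinking idea behind Macbeath regions.

### 1.2 Preliminaries

**Notation.** Write $c(x,y)=\|x-y\|^p$. Constants in $\lesssim$ and $O(\cdot)$ depend only on $p,d$, while $\widetilde O$ and $\widetilde\Theta$ also hide powers of $\log n$. We observe independent i.i.d. samples $X_1,\dots,X_n\sim\mu$ and $Y_1,\dots,Y_n\sim\nu$, with $n\ge3$ and empirical measures $\hat\mu_n,\hat\nu_n$. Probability vectors on $[n]$ are identified with measures on the points $Y_j$.

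Let $\mathcal L(L)$ be the class of pairs in $\mathcal P([0,1]^d)$ admitting an optimal kernel with $\mathsf W_p(\kappa_x,\kappa_{x'})\le L\|x-x'\|$ for all $x,x'\in\mathbb R^d$. These pairs satisfy Assumption 1 of NG with $\alpha=1$.

**Estimators.** For $r>0$, let $\bar x$ be the midpoint of the cube $r(k+[0,1)^d)$, $k\in\mathbb Z^d$, containing $x$. For $r=0$, let $\bar x=x$. For $\tau>0$ and $g\in\mathbb R^n$, set

$$
q_x^g(j)=\frac{\exp(g_j-c(x,Y_j)/\tau)}{\sum_l\exp(g_l-c(x,Y_l)/\tau)}.
$$

Define $\hat\kappa^{r,\tau}_x=q^g_{\bar x}$, where $g$ is chosen so that $\frac1n\sum_iq^g_{\bar X_i}$ is the uniform vector $u$ on $[n]$. For $\tau=0$, let $\hat\kappa^{r,0}_x=\bar\kappa_{\bar x}$, where $\bar\kappa$ is any optimal kernel from the rounded empirical source to $\hat\nu_n$.

Thus $r=0$ gives the entropic estimator of NG. For $r>0$, we obtain their rounding estimator on the regular grid, with an entropic or exact inner solver.

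**Standard results.** We use the following facts.

**Fact 1** (Dyadic bound; Weed and Bach, 2019, Proposition 1). Let $\mathcal D_j$ be the dyadic partitions of a cube of side at most $2$. For probability measures $\alpha,\beta$ on the cube and $J\ge1$,

$$
\mathsf W_p(\alpha,\beta)^p\lesssim2^{-Jp}+\sum_{j=1}^J2^{-jp}\sum_{Q\in\mathcal D_j}|\alpha(Q)-\beta(Q)|.
$$

Suppose that $\sum_{Q\in\mathcal D_j}\mathbb E(\alpha(Q)-\beta(Q))^2\le M/k$ for all $j$, where $M,k\ge1$. Taking $2^{Jd}\asymp k$ and applying Cauchy–Schwarz gives $\mathbb E\mathsf W_p(\alpha,\beta)^p\lesssim\sqrt M\,k^{-p/(d\vee2p)}\log(2k)$. This applies to empirical measures with $M=1$ and $k=n$.

**Fact 2** (Convex empirical processes). Let $\mathcal F$ be the convex $1$-Lipschitz functions on $[0,2]^d$. For every $\mu$ on this cube,

$$
\mathbb E\sup_{f\in\mathcal F}\Big|\int f\,d(\hat\mu_N-\mu)\Big|\lesssim N^{-2/(d\vee4)}\log(2N).
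$$

This is Dudley's bound applied to the entropy estimate $O(\varepsilon^{-d/2})$ of Bronshtein (1976).

**Fact 3** (Stability of $\mathcal E_p$). With $\mu,\nu$ fixed,

$$
\mathcal E_p(\kappa)\le\mathsf C(\kappa)-\mathsf W_p(\mu,\nu)+2\mathsf W_p(\kappa_\sharp\mu,\nu),\qquad
|\mathcal E_p(\kappa)-\mathcal E_p(\kappa')|\le2\Big(\int\mathsf W_p(\kappa_x,\kappa'_x)^p\,d\mu\Big)^{1/p}.
$$

The first bound uses $\mathsf C(\kappa)\ge\mathsf W_p(\mu,\nu)-\mathsf W_p(\kappa_\sharp\mu,\nu)$. The second uses Minkowski's inequality and joint convexity of $\mathsf W_p^p$.

## 2 Leave-One-Out Stability of Entropic Kernels

Fix $p\ge2$, targets $Y_1,\dots,Y_n\in[0,1]^d$, and $1/n\le\tau\le1/\log n$. To accommodate rounding, let the source live on $\Omega=[0,2]^d$. Define

$$
\ell_x(g)=\log\sum_je^{g_j-c(x,Y_j)/\tau}-\frac1n\sum_jg_j,\qquad\text{so that}\quad\nabla\ell_x(g)=q_x^g-u.
$$

The *fit* to points $X_1,\dots,X_N$ is the minimizer $g$ of $\sum_i\ell_{X_i}$. It is unique up to an additive constant and is characterized by

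$$
\sum_{i=1}^N(q^g_{X_i}-u)=0.\tag{1}
$$

Let $g^{(k)}$ be the fit with $X_k$ removed, and write $q_i=q_{X_i}^g$ and $q_i^{(k)}=q_{X_i}^{g^{(k)}}$.

The *refitted kernel* $\tilde\kappa$ sends $x$ to $q_x^g$, where $g$ is the fit to $X_1,\dots,X_n,x$. Its output distribution is controlled by the influence of one sample on another.

**Lemma 1** (Marginal of the refitted kernel). *Take $N=n+2$ i.i.d. points from $\mu$. For every fixed partition $\mathcal A$ of $[n]$,*

$$
\sum_{A\in\mathcal A}\mathbb E\big(\tilde\kappa_\sharp\mu(A)-u(A)\big)^2\le\mathbb E\|q_1^{(2)}-q_1\|_1^2+\frac2n.
$$

**Lemma 2** (Cross-influence). *In the same setting,*

$$
\mathbb E\|q_1^{(2)}-q_1\|_1^2\lesssim\frac{n^{-2/(d\vee4)}\log n}{n\tau}.
$$

The difference between the refitted and plug-in kernels is the influence of a sample on itself. Our main estimate for this quantity is deterministic.

**Lemma 3** (Self-influence). *Let $2\le N\le n+1$ and $0\le r\le1$. Suppose any two of $X_1,\dots,X_N\in\Omega$ are equal or at distance at least $r$. Then*

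$$
\sum_{i=1}^N\mathsf W_p(q_i^{(i)},q_i)^p\lesssim(r\vee\sqrt\tau)^{-(d-1)}\log^dn.
$$

The proofs appear in Appendix A. For Lemma 3, we first show that samples with comparable output distributions share a bounded amount of influence. We then count incomparable samples, weighted by the spread of their outputs. The exponent $d-1$ reflects the fact that a convex potential has large subdifferentials only on a set of codimension one.

## 3 Lower Bounds for Every Tuning

**Theorem 1** (Lower bounds). *Let $p\ge2$ and $d\ge2$. There are constants $L,c_0>0$, depending only on $p,d$, for which the following hold.*

*(a) There are pairs $(\mu_n,\nu_n)\in\mathcal L(L)$ such that, with probability tending to one,*

$$
\inf_{r,\tau\ge0}\mathcal E_p(\hat\kappa^{r,\tau};\mu_n,\nu_n)\ge c_0\,n^{-1/(d+p-1)}(\log n)^{-3(d-1)/p}.
$$

*(b) There are pairs $(\mu_n,\nu_n)\in\mathcal L(L)$ such that, with probability tending to one,*

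$$
\inf_{\tau\ge0}\mathcal E_p(\hat\kappa^{0,\tau};\mu_n,\nu_n)\ge c_0\,n^{-2/(p(d+1))}(\log n)^{-3(d-1)/p}.
$$

Since the rate $\widetilde O(n^{-1/(d\vee2p)})$ is attainable on $\mathcal L(L)$, the entropic estimator is polynomially suboptimal for $d\ge4$. The same holds for rounding when $d>p+1$.

**The construction.** Take $n$ large, and choose two scales according to the case:

$$
\text{(a)}\quad\eta=n^{-1/(d+p-1)},\quad h=\eta\log^3n;\qquad\quad
\text{(b)}\quad\eta=n^{-2/(p(d+1))},\quad h=\eta^{p/2}\log^3n.
$$

Set $z_0=0$ and $z_1=\eta e_d$. Let $H$ be the hyperplane on which the last coordinate equals $1/2$. Choose $m\asymp h^{-(d-1)}$ points $x_1,\dots,x_m\in[0,\frac12]^{d-1}\times\{\frac12\}$ at mutual distance at least $h$. Define

$$
b_s=z_1+\frac{x_s-z_1}{4\|x_s-z_1\|},\qquad a_s=\text{the reflection of }b_s\text{ in }H.
$$

With $w=n^{-1}\log^2n$, take

$$
\begin{aligned}
\mu&=\tfrac12\delta_{z_0}+(\tfrac12-2mw)\delta_{z_1}+2w\textstyle\sum_s\delta_{x_s},\\
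\nu&=\tfrac14\delta_{z_0}+(\tfrac34-3mw)\delta_{z_1}+w\textstyle\sum_s(\delta_{a_s}+2\delta_{b_s}).
\end{aligned}
$$

In both cases, $m$ grows polynomially in $n$, and

$$
m/n\asymp\eta^p(\log n)^{-3(d-1)},\qquad mw=o(\eta^p),\qquad\eta^p\log^6n\le h^2=o(\eta).\tag{2}
$$

The optimal plan splits each $x_s$ equally between $a_s$ and $b_s$. The heavy atom $z_1$ supplies the rest of $b_s$ and absorbs the sampling fluctuations.

If $r$ and $\tau$ are small, the empirical plan has essentially the same structure. It sends $x_s$ to $a_s$ with probability close to $A_s/N_s$, where $A_s$ and $N_s$ count the samples at $a_s$ and $x_s$. This ratio is biased upward, so the points $a_s$ receive total excess mass of order $m/n$. If either parameter is large, the estimator fails to resolve $z_0$ from $z_1$ and incurs an optimality gap of order $\eta$. Appendix B gives the full proof.

## 4 Matching Upper Bounds

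**Theorem 2** (Risk of plug-in kernels). *Let $p\ge2$, $\mu,\nu\in\mathcal P([0,1]^d)$, $0\le r\le1$, and $1/n\le\tau\le1/\log n$. With $n_\tau=n\big(1\wedge\tau n^{2/(d\vee4)}\big)$,*

$$
\mathbb E\,\mathcal E_p(\hat\kappa^{r,\tau};\mu,\nu)=\widetilde O\Big(r+\tau^{1/p}+\big[n(r\vee\sqrt\tau)^{d-1}\big]^{-1/p}+n_\tau^{-1/(d\vee2p)}\Big).
$$

*Proof.* Rounding moves each point by at most $\sqrt d\,r/2$. By the triangle inequality (NG, Lemma 6), we may replace $\mu$ with its rounded version at an additive cost of $\sqrt d\,r$. It remains to analyze the entropic kernel $\hat\kappa$ for a source with $r$-separated support in $\Omega$.

Conditionally on the targets, Lemmas 1 and 2 verify the hypothesis of Fact 1 for $\tilde\kappa_\sharp\mu$ and $\hat\nu_n$, with $k=n_\tau$ and $M=O(\log n)$. Adding the empirical error of $\hat\nu_n$ gives

$$
\mathbb E\mathsf W_p(\tilde\kappa_\sharp\mu,\nu)=\widetilde O\big(n_\tau^{-1/(d\vee2p)}\big).
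$$

Now take $N=n+1$. The matrix $(q_i(j)/N)$ is the entropic optimal coupling of the uniform laws on $[N]$ and $[n]$. Every such coupling has mutual information in $[0,\log n]$. By exchangeability,

$$
\mathbb E\,\mathsf C(\tilde\kappa)^p=\mathbb E\frac1N\sum_{i,j}q_i(j)c(X_i,Y_j)\le\mathbb E\mathsf W_p(\hat\mu_N,\hat\nu_n)^p+\tau\log n.
$$

Jensen's inequality, Minkowski's inequality, and Fact 1 now give $\mathbb E\,\mathsf C(\tilde\kappa)\le\mathsf W_p(\mu,\nu)+\widetilde O(\tau^{1/p}+n^{-1/(d\vee2p)})$. By Fact 3,

$$
\mathbb E\,\mathcal E_p(\tilde\kappa)=\widetilde O\big(\tau^{1/p}+n_\tau^{-1/(d\vee2p)}\big).
$$

Finally, exchangeability and Lemma 3 yield

$$
\mathbb E\int\mathsf W_p(\hat\kappa_x,\tilde\kappa_x)^p\,d\mu(x)=\frac1N\,\mathbb E\sum_i\mathsf W_p(q_i^{(i)},q_i)^p\lesssim\frac{\log^dn}{n(r\vee\sqrt\tau)^{d-1}}.
$$

The second bound in Fact 3 completes the proof. ∎

**Corollary 1** (Exact exponents). *Let $p\ge2$, and take suprema over $\mu,\nu\in\mathcal P([0,1]^d)$. For every $d$,*

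$$
\inf_\tau\sup_{\mu,\nu}\mathbb E\,\mathcal E_p(\hat\kappa^{0,\tau};\mu,\nu)=\widetilde\Theta\big(n^{-2/(p(d+1)\vee4p)}\big).
$$

*If $d\le4$ or $d\ge2p-2$, then*

$$
\inf_{r,\tau}\sup_{\mu,\nu}\mathbb E\,\mathcal E_p(\hat\kappa^{r,\tau};\mu,\nu)=\widetilde\Theta\big(n^{-1/((d+p-1)\vee2p)}\big).
$$

*The same rates hold over the class $\mathcal L(L)$ for a sufficiently large constant $L$.*

*Proof.* For $\mu=\delta_0$ and $\nu=\frac12(\delta_0+\delta_{e_d})$, every estimator in the family has output law $\hat\nu_n$, and thus risk $\gtrsim n^{-1/(2p)}$. Together with Theorem 1, this proves the lower bounds.

For the first upper bound, apply Theorem 2 with $r=0$ and $\tau=n^{-2/((d+1)\vee4)}$. Then $n_\tau=n$ and $n\tau^{(d-1)/2}\ge1/\tau$.

For the second, take $r=n^{-1/((d+p-1)\vee2p)}$ and $\tau=r^p$. The first three terms are $O(r)$, so it suffices to check that $n_\tau\ge r^{-(d\vee2p)}$. This is clear when $n_\tau=n$, which includes all $d\le4$. Otherwise,

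$$
n_\tau=r^pn^{1+2/d}\ge r^{-\theta},\qquad\theta=d+1+2(p-1)/d.
$$

Here $\theta\ge d$, and $\theta-2p=(d-1)(d-2p+2)/d\ge0$. ∎

## 5 Inconsistency of the Nearest-Neighbor Estimator

The estimator $\hat T_n^{\rm NN}$ optimally matches the two samples, then sends $x$ to the match of its nearest source sample. Its bias is an instance of the inspection paradox.

**Theorem 3** (Inconsistency). *Let $d\ge2$, and let $\mu$ be uniform on a circle of radius $1/2$ about the center $o$ of $[0,1]^d$. Set $\nu=\frac45\delta_o+\frac15\mu$. For every $p\ge1$, we have $(\mu,\nu)\in\mathcal L(1)$ and*

$$
\liminf_{n\to\infty}\mathbb E\,\mathcal E_p(\hat T_n^{\rm NN};\mu,\nu)>\frac1{50}.
$$

*Proof.* Every coupling pays $\frac45\,2^{-p}$ for the mass sent to $o$. Hence $\kappa_x=\frac45\delta_o+\frac15\delta_x$ is optimal. Projecting $x$ onto the cube extends it to a $1$-Lipschitz kernel on $\mathbb R^d$.

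Suppose that $Y_j$ lies on the circle and $X_i$ is its nearest source sample, which is almost surely unique. Then $X_i$ is not matched to $o$. Otherwise, swapping its destination with that of the sample matched to $Y_j$ would lower the cost.

Let $V_i$ be the $\mu$-mass of the Voronoi cell of $X_i$, and let $M_n$ be the mass that $\hat T_n^{\rm NN}$ sends to the circle. Every cell containing a target sample on the circle contributes to $M_n$. Therefore

$$
\mathbb EM_n\ge\mathbb E\big[nV_1\big(1-(1-V_1/5)^n\big)\big].
$$

Since $V_1$ is the average of two adjacent uniform spacings, $nV_1$ converges in law to the average $G$ of two independent standard exponentials. We have $\mathbb E[Ge^{-tG}]=(1+t/2)^{-3}$, so Fatou's lemma gives

$$
\liminf_n\mathbb EM_n\ge1-1.1^{-3}>0.248.
$$

Testing against the $1$-Lipschitz function $\|\cdot-o\|$ shows that the feasibility gap is at least $\frac12(M_n-\frac15)$. The claim follows. ∎

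## 6 Discussion

For the quadratic cost in dimension $d\ge4$, a multi-scale analysis improves the entropic and rounding guarantees of NG to $n^{-1/(d+1)}$, and no choice of parameters improves this exponent. None of the three plug-in estimators reaches the optimal rate on the Lipschitz class. These are lower bounds for specific estimators. They do not exclude irregular partitions or an inner solver designed to correct the bias.

Two parameter ranges remain open. We have not determined the entropic and rounding exponents for $1\le p<2$, where the cost has no bounded Hessian. For $4<d<2p-2$, the lower bound for rounding still holds, but Lemma 2 is too weak to match it.

## A Proofs for Section 2

Fix $\Lambda=\Lambda(p,d)$ such that $0\preceq\nabla_x^2c\preceq\Lambda I$ on $\Omega\times[0,1]^d$. Given $g$, define

$$
f_j(x)=\tau g_j-c(x,Y_j)+\tfrac\Lambda2\|x\|^2,\qquad\varphi(x)=\tau\log\sum_je^{f_j(x)/\tau}.
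$$

These functions are convex and $O(1)$-Lipschitz on $\Omega$. Moreover, $\nabla^2f_j\preceq\Lambda I$ and $\tau\log q_x^g(j)=f_j(x)-\varphi(x)$.

### A.1 Proof of Lemma 1

Fix $A\subseteq[n]$. Write $\alpha_i=q_i(A)-u(A)$, $\alpha_i^{(k)}=q_i^{(k)}(A)-u(A)$, and $Z=\tilde\kappa_\sharp\mu(A)-u(A)$. Representing $Z^2$ with two independent query points and relabeling gives

$$
\mathbb EZ^2=\mathbb E\big[\alpha_1^{(2)}\alpha_2^{(1)}\big].
$$

By (1), $\sum_i\alpha_i=0$ and $\sum_{i\ne k}\alpha_i^{(k)}=0$. Multiplying these identities by $\alpha_k$ and using exchangeability,

$$
\mathbb E[\alpha_1\alpha_2]=-\frac{\mathbb E[\alpha_1^2]}{N-1},\qquad\mathbb E[\alpha_1^{(2)}\alpha_2]=\mathbb E[\alpha_2^{(1)}\alpha_1]=0.
$$

Consequently,

$$
\mathbb EZ^2=\mathbb E\big[(\alpha_1^{(2)}-\alpha_1)(\alpha_2^{(1)}-\alpha_2)\big]+\frac{\mathbb E[\alpha_1^2]}{N-1}\le\mathbb E\big(\alpha_1^{(2)}-\alpha_1\big)^2+\frac{\mathbb E|\alpha_1|}{n}.
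$$

Summing over $A\in\mathcal A$ proves the lemma. ∎

### A.2 Proof of Lemma 2

Direct calculation gives

$$
\mathsf D_{\rm KL}(q_x^g\|q_x^{g'})=\ell_x(g')-\ell_x(g)-\langle q_x^g-u,g'-g\rangle.
$$

Take $g'=g^{(k)}$ and sum over the sample. By (1) and the optimality of $g^{(k)}$,

$$
\sum_i\mathsf D_{\rm KL}(q_i\|q_i^{(k)})=\sum_i\big[\ell_{X_i}(g^{(k)})-\ell_{X_i}(g)\big]\le\ell_{X_k}(g^{(k)})-\ell_{X_k}(g).\tag{3}
$$

Let $\ell_*=\inf_g\int\ell_x(g)\,d\mu(x)$, and let $D_N=\mathbb E\sup_g|\int\ell_x(g)\,d(\hat\mu_N-\mu)(x)|$. Since $g^{(k)}$ is an empirical minimizer independent of $X_k$, we have $\mathbb E\ell_{X_k}(g^{(k)})\le\ell_*+2D_{N-1}$. By exchangeability, $\mathbb E\ell_{X_k}(g)\ge\ell_*-D_N$. Thus the expectation of (3) is at most $2D_{N-1}+D_N$.

Up to a term independent of $x$, $\tau\ell_x(g)$ equals $\varphi(x)-\frac\Lambda2\|x\|^2$. Fact 2 therefore gives $2D_{N-1}+D_N\lesssim\tau^{-1}n^{-2/(d\vee4)}\log n$. The $N-1$ divergences in (3) with $i\ne k$ have equal expectations, so Pinsker's inequality completes the proof. ∎

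### A.3 Proof of Lemma 3

Define

$$
S_i=\{j:q_i(j)\ge n^{-3}\},\qquad G_i=\{\nabla f_j(X_i):j\in S_i\},\qquad s_i=\operatorname{diam}G_i.
$$

Then $q_i(S_i^c)\le n^{-2}$. The standard inequality $\big\|\|v\|^{p-2}v-\|v'\|^{p-2}v'\big\|\ge2^{2-p}\|v-v'\|^{p-1}$ and boundedness of the targets give

$$
\big(\operatorname{diam}\{Y_j:j\in S_i\}\big)^p\lesssim s_i.\tag{4}
$$

Let $B=2e^{1+\Lambda}$. Write $i\sim k$ if $B^{-1}\le q_i(j)/q_k(j)\le B$ for all $j\in S_i\cup S_k$. This relation is symmetric and reflexive. Let $m_i=|\{k:k\sim i\}|$.

**Step 1: Comparable samples share their influence.** Fix $i$, and let $\omega_j=\exp(g_j^{(i)}-g_j)$, normalized so that $\max_j\omega_j=1$. Writing $q_k(\omega)=\sum_jq_k(j)\omega_j$, we have $q_k^{(i)}(j)=\omega_jq_k(j)/q_k(\omega)$. For every superlevel set $A$ of $\omega$,

$$
q_k^{(i)}(A)-q_k(A)=\frac{T_k(A)}{q_k(\omega)},\qquad T_k(A)=\sum_{j\in A,\ l\notin A}q_k(j)q_k(l)(\omega_j-\omega_l).
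$$

Every summand of $T_k(A)$ is nonnegative. Applying (1) to both fits gives

$$
\sum_{k\ne i}\frac{T_k(A)}{q_k(\omega)}=q_i(A)-u(A)\le1.\tag{5}
$$

For $A=\{\omega=1\}$, nonnegativity in (5) shows that $q_i(\omega)\ge q_i(A)\ge1/n$. Hence $q_i^{(i)}\le nq_i$ and $q_i^{(i)}(S_i^c)\le1/n$.

If $k\sim i$, termwise comparison yields

$$
T_i(A)\le B^2T_k(A)+2n^{-2},\qquad q_k(\omega)\le Bq_i(\omega)+n^{-2}\le(B+1)q_i(\omega).
$$

For $A=\{\omega>q_i(\omega)\}$, it follows that

$$
\|q_i^{(i)}-q_i\|_{\rm TV}=\frac{T_i(A)}{q_i(\omega)}\le B^2(B+1)\frac{T_k(A)}{q_k(\omega)}+\frac2n.
$$

Average over $k\sim i$, $k\ne i$, and use (5). This bounds the TV distance by $O(1/m_i+1/n)$, a bound that is trivial when $m_i=1$. In a maximal coupling of $q_i^{(i)}$ and $q_i$, pairs with an endpoint outside $S_i$ have mass at most $2/n$. By (4),

$$
\mathsf W_p(q_i^{(i)},q_i)^p\lesssim\frac{s_i}{m_i}+\frac1n.\tag{6}
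$$

**Step 2: Reduction to incomparable samples.** We use the Caro–Wei argument. Order $[N]$ uniformly at random, and retain each $i$ that comes first in $\{k:k\sim i\}$. Index $i$ is retained with probability $1/m_i$, and no two retained indices are related. Thus some pairwise unrelated set $I$ satisfies

$$
\sum_{i=1}^N\frac{s_i}{m_i}\le\sum_{i\in I}s_i.\tag{7}
$$

**Step 3: Packing.** Set $\varepsilon=r^2\vee3\tau\log n\le3$, and let $K_i=\operatorname{conv}(G_i)+\sqrt\varepsilon\,\mathbb B^d$, where $\mathbb B^d$ is the unit ball. For $j\in S_i$ and $\gamma=\nabla f_j(X_i)$,

$$
\varphi(X_k)\ge f_j(X_k)\ge\varphi(X_i)-\varepsilon+\langle\gamma,X_k-X_i\rangle.
$$

Add the analogous inequality with $i,k$ exchanged, and pass to $K_i,K_k$. This gives

$$
\langle X_i-X_k,\gamma-\gamma'\rangle\ge-2\varepsilon-2\sqrt\varepsilon\,\|X_i-X_k\|\qquad(\gamma\in K_i,\ \gamma'\in K_k).\tag{8}
$$

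By John's theorem, there are points $o_i$ and centered ellipsoids $E_i$ with $o_i+E_i\subseteq K_i\subseteq o_i+dE_i$. Define

$$
U_i=X_i+o_i+\tfrac12E_i.
$$

These sets lie in a ball of radius $O(1)$. Since $K_i$ contains a cylinder of length $s_i$ and radius $\sqrt\varepsilon$,

$$
\operatorname{vol}(U_i)\gtrsim s_i\,\varepsilon^{(d-1)/2}.\tag{9}
$$

We claim that the sets $U_i$, $i\in I$, have overlap $O(\log^dn)$. Fix $\xi\in\mathbb R^d$, and let $J=\{i\in I:\xi\in U_i\}$. For $i\in J$, the point $y_i=\xi-X_i$ satisfies

$$
y_i+\tfrac12E_i\subseteq K_i\subseteq y_i+(d+1)E_i.
$$

For $i,k\in J$ and $\zeta\in E_i$, apply (8) with $\gamma=y_i-\zeta/2$ and $\gamma'=y_k$. Writing $v=X_i-X_k$, we obtain $\|v\|^2+\frac12\langle v,\zeta\rangle\le2\varepsilon+2\sqrt\varepsilon\|v\|$. Hence

$$
\|X_i-X_k\|\le3\sqrt\varepsilon,\qquad|\langle X_i-X_k,\zeta\rangle|\le6\varepsilon\quad(\zeta\in E_i).\tag{10}
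$$

Equal source points are related, so the points indexed by $J$ are distinct. If $\varepsilon=r^2$, their separation and (10) give $|J|\le7^d$.

Otherwise, $\varepsilon=3\tau\log n$. Put $G=\bigcup_{l\in J}G_l$, and define the norm

$$
\|v\|_*=\sqrt\varepsilon\,\|v\|+\max_{\gamma,\gamma'\in G}\langle v,\gamma-\gamma'\rangle.
$$

For $i,k,l,l'\in J$ and $\zeta\in E_l$, (10) gives

$$
|\langle X_i-X_k,\zeta\rangle|\le12\varepsilon,\qquad|\langle X_i-X_k,y_l-y_{l'}\rangle|\le9\varepsilon.
$$

Since $G_l\subseteq y_l+(d+1)E_l$, we conclude that $\|X_i-X_k\|_*\lesssim\varepsilon$.

Suppose that $v=X_i-X_k$ satisfies $\|v\|_*\le\tau$. Then $\|v\|^2\le\tau$. For each $j\in S_i\cup S_k$, Taylor's theorem places $f_j(X_i)-f_j(X_k)$ within $\Lambda\tau/2$ of $\langle v,\gamma\rangle$ for some $\gamma\in G$. Thus $\log(q_i/q_k)$ has oscillation at most $1+\Lambda$ on $S_i\cup S_k$. Both vectors give this set mass at least $1/2$, so one of these ratios is at most $2$ and one is at least $1/2$. Hence $i\sim k$.

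The points indexed by $J$ are therefore $\tau$-separated in $\|\cdot\|_*$ and have diameter $O(\varepsilon)$. A volume comparison gives $|J|\lesssim(\varepsilon/\tau)^d\lesssim\log^dn$, proving the claim.

The overlap bound and (9) yield $\sum_{i\in I}s_i\lesssim\varepsilon^{-(d-1)/2}\log^dn$. Combining this with (6) and (7) proves the lemma. ∎

## B Proof of Theorem 1

Throughout, $n$ is sufficiently large, and $r=0$ in case (b). Consider the bipartite graph of source and target atoms. The pairs

$$
(z_0,z_0),\quad(z_0,z_1),\quad(z_1,z_1),\quad(z_1,b_s),\quad(x_s,b_s),\quad(x_s,a_s)\qquad(s\in[m])
$$

form a spanning tree $\mathcal T$. Assigning them the respective masses $\frac14,\frac14,\frac12-3mw,w,w,w$ gives a coupling $\pi^\star$ of $\mu$ and $\nu$. By (2),

$$
\mathsf W_p(\mu,\nu)^p\le\big(\tfrac14+o(1)\big)\eta^p.\tag{11}
$$

Call the pairs in $\mathcal T\cup\{(z_1,z_0)\}$ *allowed*, and all others *forbidden*.

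### B.1 Geometry of the instance

For $0\le r\le\eta$, let $\phi,\psi$ be the unique potentials with $\phi(z_1)=0$ for which the slack

$$
R(x,y)=c(\bar x,y)-\phi(x)-\psi(y)
$$

vanishes on $\mathcal T$.

**Lemma 4** (Dual certificate). *Uniformly in these $r$, we have $0\le R(z_1,z_0)\lesssim\eta^p$, and $R\gtrsim h^2$ on forbidden pairs.*

*Proof.* In both cases, $r=o(h)$. The potentials at $z_0,z_1$ are $O(\eta^p)$, and

$$
\psi(b_s)=c(\bar z_1,b_s),\qquad\phi(x_s)=c(\bar x_s,b_s)-\psi(b_s),\qquad\psi(a_s)=\psi(b_s)+c(\bar x_s,a_s)-c(\bar x_s,b_s).
$$

In particular, $\psi(a_s)$ and $\psi(b_s)$ equal $4^{-p}+O(\eta)$. Also, $\bar z_1=\bar z_0+\sigma e_d$ for some $\sigma\in[\eta/2,\eta]$. We check each type of pair.

*The pair $(z_1,z_0)$.* With $f(t)=\|\bar z_0+te_d\|^p$, its slack is $[f(\sigma)-f(0)]-[f(\sigma-\eta)-f(-\eta)]$. This is $O(\eta^p)$, and it is nonnegative by convexity.

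*The pairs $(x_s,z_i)$ and $(z_i,a_s)$.* With $\rho=\|x_s-z_1\|$, the first has slack $\rho^p-(\rho-\frac14)^p+4^{-p}+O(\eta)$. The second has slack at least $(3/4)^p-4^{-p}-O(\eta)$. Both are $\gtrsim1$.

*The pairs $(z_0,b_s)$.* The last coordinate of $b_s$ is bounded away from zero. Hence

$$
R(z_0,b_s)=c(\bar z_0,b_s)-c(\bar z_0+\sigma e_d,b_s)+O(\eta^p)\gtrsim\eta\ge h^2.
$$

*The pairs $(x_s,b_t)$, $s\ne t$.* Let $D=\|x_s-x_t\|\ge h$. Radial projection about $z_1$ is bi-Lipschitz on the relevant part of $H$, so $\|b_s-b_t\|\asymp D$. The function $F=c(\cdot,b_t)-c(\cdot,b_s)$ is $O(D)$-Lipschitz on $\Omega$ and vanishes at $z_1$. Moreover, $\|x_s-b_s\|\ge1/5$ and

$$
\|x_s-b_t\|^2-\|x_s-b_s\|^2=4\|x_s-z_1\|\,\|b_s-b_t\|^2.
$$

Thus $F(x_s)\gtrsim D^2$, and

$$
R(x_s,b_t)=F(\bar x_s)-F(\bar z_1)\ge F(x_s)-O(rD)\gtrsim D^2.
$$

*The pairs $(x_s,a_t)$, $s\ne t$.* The function $\Phi=c(\cdot,a_t)-c(\cdot,b_t)$ vanishes on $H$ and has bounded Hessian on $\Omega$. Its gradient parallel to $H$ is therefore $O(r)$ within distance $r$ of $H$. The points $\bar x_s,\bar x_t$ lie in this strip and have the same last coordinate. Hence

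$$
R(x_s,a_t)=R(x_s,b_t)+\Phi(\bar x_s)-\Phi(\bar x_t)\ge R(x_s,b_t)-O(rD)\gtrsim D^2.\qquad∎
$$

**A Lipschitz optimal kernel.** Lemma 4 with $r=0$ shows that $\pi^\star$ is optimal. We represent its conditional kernel by a random map $T$ on $\operatorname{supp}\mu$. Draw $T(z_0)$ and $T(z_1)$ from their conditional laws. Use one fair coin to set either $T(x_s)=a_s$ for all $s$, or $T(x_s)=b_s$ for all $s$.

If $T(z_1)=z_1$, then $\operatorname{Lip}(T)=O(1)$. The complementary event has probability $O(mw)$, and on it $\operatorname{Lip}(T)=O(1/\eta)$. By (2), $\mathbb E\operatorname{Lip}(T)^p=O(1)$. Extend each realization to $\mathbb R^d$ by Kirszbraun's theorem, and project its values onto the cube. The law of $T(x)$ is then an optimal kernel with $\mathsf W_p$-Lipschitz constant $O(1)$. Thus $(\mu,\nu)\in\mathcal L(L)$.

### B.2 The sampling event

Let $\lambda=nw=\log^2n$. Write $N_s,A_s,B_s$ for the sample counts at $x_s,a_s,b_s$.

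**Lemma 5** (Accumulated ratio bias). *With probability tending to one, the count at every atom of $\mu$ and $\nu$ is within a factor $1\pm(\log n)^{-1/4}$ of its mean, and*

$$
V:=\sum_{s=1}^m\Big(\frac{2\lambda A_s}{N_s}-\lambda\Big)\ge\frac m5.
$$

*Proof.* Every mean count is at least $\lambda$, so the first assertion follows from Chernoff's inequality and a union bound.

Write $N_s=2\lambda(1+\Delta_s)$. Condition on a source sample with $|\Delta_s|\le1/2$ for all $s$. The conditional variance of $V$ is at most $4m\lambda$. Its conditional mean is

$$
\lambda\sum_s\Big(\frac1{1+\Delta_s}-1\Big)\ge-\lambda\sum_s\Delta_s+\frac\lambda2\sum_s\Delta_s^2.
$$

Unconditionally, the first term on the right is centered with variance at most $m\lambda$. The second has mean $m(1-2w)/4$ and variance $O(m)$. Indeed, $\operatorname{Var}((N_s-2\lambda)^2)=O(\lambda^2)$, while for $s\ne t$ and $\beta=2w$,

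$$
\operatorname{Cov}\big((N_s-2\lambda)^2,(N_t-2\lambda)^2\big)=-n\beta^2(1-2\beta)^2+2n(n-1)\beta^4\le0.
$$

Since $\lambda=o(m)$, Chebyshev's inequality proves the lemma. ∎

Fix a sample in this event. The rest of the proof is deterministic and uniform in $r,\tau$.

The tree $\mathcal T$ supports a coupling $\pi^0$ of $\hat\mu_n$ and $\hat\nu_n$. Its masses at $(x_s,a_s)$, $(x_s,b_s)$, and $(z_1,b_s)$ are

$$
\frac{A_s}n,\qquad\frac{N_s-A_s}n,\qquad\frac{A_s+B_s-N_s}n,
$$

all of which are positive. Its other three masses are within $o(1)$ of $\frac14,\frac14,\frac12$.

Write $\hat\kappa=\hat\kappa^{r,\tau}$ and $\pi(x,y)=\hat\mu_n(x)\hat\kappa_x(y)$. For every $r,\tau$, this is also a coupling of $\hat\mu_n$ and $\hat\nu_n$. If $r\le\eta$ and $\tau>0$, there are functions $v_1,v_2$ such that

$$
\pi(x,y)=\exp\big(v_1(x)+v_2(y)-R(x,y)/\tau\big).\tag{12}
$$

### B.3 Small parameters: the feasibility gap

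Suppose that $r\le\eta$ and $\tau\le\eta^p$. We first show that, for a constant $c_1>0$, every forbidden pair $e$ satisfies

$$
\pi(e)\le n^2\exp(-c_1\log^6n).\tag{13}
$$

If $\tau=0$, then $\pi^0$ has zero total slack, so optimality and Lemma 4 force $\pi(e)=0$.

If $\tau>0$, decompose the circulation $\pi-\pi^0$ into simple alternating cycles whose signs agree with those of $\pi-\pi^0$. At most $n^2$ cycles are needed, since there are at most $n^2$ pairs. Some cycle through $e$ therefore has weight $\theta\ge\pi(e)/n^2$. Its negative edges lie in $\mathcal T$, and each positive edge has $\pi$-mass at least $\theta$.

Suppose that this cycle contains $k\ge1$ forbidden edges. Removing the source vertex $z_1$ from the allowed graph leaves components with three vertices each. Thus every simple path of allowed edges has length at most $6$. The cycle has length at most $7k$, and hence at most $4k$ positive edges. Multiplying (12) around it gives

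$$
\theta^{4k}\le\prod_{+}\pi=\Big(\prod_{-}\pi\Big)\exp\Big(-\sum_{+}R/\tau\Big)\le\exp(-4c_1kh^2/\tau),
$$

where the last step uses Lemma 4. Since $h^2/\tau\ge\log^6n$, this proves (13).

The only allowed pair ending at $a_s$ is $(x_s,a_s)$. By (13), $\hat\kappa_{x_s}(a_s)\ge A_s/N_s-n^{-2}$. For $\mathsf A=\{a_1,\dots,a_m\}$, Lemma 5 now gives

$$
\hat\kappa_\sharp\mu(\mathsf A)-\nu(\mathsf A)\ge\frac Vn-n^{-2}\ge\frac m{6n}.
$$

The set $\mathsf A$ is at distance at least $1/4$ from the rest of $\operatorname{supp}\nu$. By (2),

$$
\mathsf W_p(\hat\kappa_\sharp\mu,\nu)\ge\frac14\Big(\frac m{6n}\Big)^{1/p}\gtrsim\eta\,(\log n)^{-3(d-1)/p}.\tag{14}
$$

### B.4 Large parameters: the optimality gap

Suppose that $r>\eta$ or $\tau>\eta^p$. Then

$$
\pi(z_1,z_0)\,\pi(z_0,z_1)\gtrsim\pi(z_0,z_0)\,\pi(z_1,z_1).\tag{15}
$$

Indeed, if $r>\eta$, the points $z_0,z_1$ share a cell and the two products are equal. Otherwise, (15) follows from (12) and $R(z_1,z_0)\lesssim\eta^p<\tau$.

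Let $t=\pi(z_1,z_0)$. The atoms other than $z_0,z_1$ have total empirical mass $o(1)$, so the marginal constraints give

$$
\pi(z_0,z_0)=\tfrac14-t+o(1),\qquad\pi(z_0,z_1)=\tfrac14+t+o(1),\qquad\pi(z_1,z_1)=\tfrac12-t+o(1).
$$

Together with (15), these force $t\ge c_2$ for a constant $c_2>0$. Since $\mu(z_i)/\hat\mu_n(z_i)=1+o(1)$,

$$
\mathsf C(\hat\kappa)^p\ge\big(\tfrac14+2c_2-o(1)\big)\eta^p.
$$

Comparing with (11), the optimality gap is $\gtrsim\eta$.

Combining this with (14), every choice of parameters has $\mathcal E_p(\hat\kappa;\mu,\nu)\gtrsim\eta(\log n)^{-3(d-1)/p}$ on the event of Lemma 5. Substituting the two choices of $\eta$ proves (a) and (b). ∎
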